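# A short convergence proof for a nonconvex proximal bundle method with inexact information

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the proximal bundle method of Hare, Sagastizábal and Solodov for minimizing a regular locally Lipschitz function on a convex compact set, with bounded errors in the function and subgradient values. We give a short proof of subsequential convergence to approximate critical points, under the original conditions on the models and stepsizes and with bounded convexification parameters. One averaged inequality replaces the limit analysis of the individual bundle elements, and one telescoping inequality settles the null steps. Neither a bound on the number of active indices nor the lower-$\mathcal C^1$ property is needed, and the function error disappears from the final estimate. For infinitely many serious steps, counterexamples show that the published statement needs two amendments: limits and sums must run over the serious steps, and a term coming from the constraint must vanish, as it does for bounded stepsizes. In that case we prove the amended statement.

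**Keywords** Nonsmooth optimization · Nonconvex optimization · Bundle method · Inexact information · Convergence analysis

**Mathematics Subject Classification** 90C26 · 49J52 · 65K10

## 1 Introduction

This paper is concerned with the problem

$$\min\{f(x):x\in D\},\tag{1}$$

for a regular locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ and a nonempty convex compact set $D$. Function values and subgradients are known only up to errors, which are bounded but need not tend to zero.

For convex functions, bundle methods that tolerate such errors were developed in [12,18] and unified in [4]. For nonconvex functions, Noll [16] analyzed a method that downshifts the cutting planes; see [9] for a method in Hilbert space. Hare, Sagastizábal and Solodov [8], building on [7], both shift and tilt the planes. Variants of their method appear in [10,15].

The main result of [8] consists of its Theorems 6 and 7, whose conclusions are listed in its Lemma 5. Much of the proof goes into following individual bundle points and multipliers to the limit. This is done twice: once for an approximate stationarity inclusion, and once more, using the theory of lower-$\mathcal C^1$ functions, for an approximate optimality inequality.

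We show that neither passage to the limit is needed. The distance to the enlarged subdifferential is a convex function, so a bound for single slopes can simply be averaged. This gives the inclusion, and the inequality is then a consequence of the inclusion. For null steps, a single lower bound on the increase of the subproblem value gives convergence. No result of [8] is used.

We obtain [8, Thm. 7] in full, with fewer hypotheses and a sharper conclusion. The same improvements apply to [8, Thm. 6], but that theorem is false if read literally, even with exact data, and we amend it in two places.

- Its index $k$ must range over the serious iterations, as it tacitly does in the original proof.
- Its stationarity conclusions need condition (16) below, which is automatic for bounded stepsizes. This condition is equivalent to a normal cone inclusion used in the original proof, so no case in which that proof is valid is lost.

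Sections 2 and 3 recall the method. Section 4 contains the whole convergence proof. Section 5 compares it with earlier arguments and gives the two counterexamples.

### 1.1 General notation and assumptions

We write $B_\rho(x)$ for the closed ball of center $x$ and radius $\rho$, and $[a]_+:=\max\{a,0\}$. The normal cone to $D$ at $x\in D$ is
$$N_D(x):=\{\nu:\langle\nu,y-x\rangle\le0\ \text{ for all }y\in D\}.$$

The subdifferential $\partial f(x)$ is nonempty, convex and compact, and is uniformly bounded for $x\in D$. Moreover, for each $\bar x$ and $\varepsilon>0$ there is $\rho>0$ such that

$$\partial f(x)\subset\partial f(\bar x)+B_\varepsilon(0)\quad\text{for all }x\in B_\rho(\bar x);\tag{2}$$

see [1, Props. 2.1.2 and 2.1.5]. Regularity of $f$ is a standing assumption in [8]. It ensures that every $p\in\partial f(\bar x)$ satisfies

$$f(y)\ge f(\bar x)+\langle p,y-\bar x\rangle+o(|y-\bar x|);\tag{3}$$

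see [17, Def. 8.3 and Cor. 8.11].

## 2 Ingredients of the bundle method

### 2.1 Available information

At each point $x^j$ the method receives a number $f^j$ and a vector $g^j$ with

$$|f^j-f(x^j)|\le\bar\sigma,\qquad g^j\in\partial f(x^j)+B_{\bar\theta}(0).\tag{4}$$

At iteration $k$ it holds an index set $J^k\subset\{1,\dots,k\}$. One of the pairs $(x^j,f^j)$, $j\in J^k$, is the current center and its value, denoted by $(\hat x^k,\hat f^k)$.

### 2.2 Models and aggregate objects

The model is $M^k:=\max_{j\in J^k}\ell_j^k$, with affine pieces

$$\begin{aligned}\ell_j^k(y)&:=f^j+\langle g^j,y-x^j\rangle+\frac{\eta^k}{2}\left(|y-\hat x^k|^2-|y-x^j|^2\right)\\&\phantom{:}=\hat f^k-c_j^k+\langle s_j^k,y-\hat x^k\rangle.\end{aligned}\tag{5}$$

Here, with $e_j^k:=\hat f^k-f^j-\langle g^j,\hat x^k-x^j\rangle$,

$$c_j^k:=e_j^k+\frac{\eta^k}{2}|x^j-\hat x^k|^2,\qquad s_j^k:=g^j+\eta^k(x^j-\hat x^k).\tag{6}$$

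As in [8, (7) and (9)], all $c_j^k$, $j\in J^k$, are required to be nonnegative, and for a fixed $\gamma>0$ the convexification parameter satisfies

$$\eta^k\ge\gamma+\max\left\{0,\ \max_{j\in J^k,\ x^j\ne\hat x^k}\frac{-2e_j^k}{|x^j-\hat x^k|^2}\right\}.\tag{7}$$

Consequently,

$$c_j^k\ge\frac\gamma2|x^j-\hat x^k|^2\quad\text{for all }j\in J^k.\tag{8}$$

Given a stepsize $t^k>0$, the trial point $x^{k+1}=\hat x^k+d^k$ is the minimizer in

$$\psi^k:=\min_{y\in D}\left\{M^k(y)+\frac1{2t^k}|y-\hat x^k|^2\right\}.\tag{9}$$

By optimality, there are multipliers $\alpha_j^k\ge0$, $j\in J^k$, summing to one and positive only for pieces active at $x^{k+1}$, such that

$$d^k=-t^k(G^k+\nu^k),\qquad G^k:=\sum_j\alpha_j^ks_j^k,\qquad\nu^k\in N_D(x^{k+1}).\tag{10}$$

The aggregate error and the aggregate linearization are

$$E^k:=\sum_j\alpha_j^kc_j^k\ge0,\qquad A^k(y):=\sum_j\alpha_j^k\ell_j^k(y)=\hat f^k-E^k+\langle G^k,y-\hat x^k\rangle,\tag{11}$$

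and the predicted decrease is

$$\delta^k:=E^k+t^k|G^k+\nu^k|^2=E^k+|d^k|^2/t^k.\tag{12}$$

For $\hat x^k\in D$ we have $\langle\nu^k,d^k\rangle\ge0$, so (10)–(12) give

$$M^k(x^{k+1})=A^k(x^{k+1})=\hat f^k-\delta^k-\langle\nu^k,d^k\rangle\le\hat f^k-\delta^k.\tag{13}$$

## 3 Algorithm statement

On consecutive null steps the models are assumed, as in [8, (20)], to satisfy

$$M^{k+1}\ge\max\{A^k,\ell_{k+1}^{k+1}\}.\tag{14}$$

**Algorithm 1** ([8, Algorithm 4])

**Step 0 (initialization)** Fix $m\in(0,1)$, $\gamma>0$, $\mathtt{tol}\ge0$, $t^1>0$ and $x^1\in D$. Obtain $(f^1,g^1)$. Put $k=1$, $J^1=\{1\}$ and $(\hat x^1,\hat f^1)=(x^1,f^1)$, and take $\eta^1\ge\gamma$.

**Step 1 (trial point)** Solve (9). Stop if $\delta^k\le\mathtt{tol}$; otherwise obtain $(f^{k+1},g^{k+1})$.

**Step 2 (descent test)** If

$$f^{k+1}>\hat f^k-m\delta^k,\tag{15}$$

the step is *null*: keep the center and its value, and take $t^{k+1}\in(0,t^k]$. If not, the step is *serious*: put $(\hat x^{k+1},\hat f^{k+1})=(x^{k+1},f^{k+1})$ and take any $t^{k+1}>0$.

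**Step 3 (update)** Choose $J^{k+1}$ containing $k+1$, the index of the center, and every $j$ with $\alpha_j^k>0$. Choose $\eta^{k+1}$ according to (7). Return to Step 1 with $k+1$ in place of $k$. □

All the points $x^j$ lie in $D$, so $\{g^j\}$ is bounded. If $\{\eta^k\}$ is bounded as well, then by (6) there is a constant $L$ that bounds every $|s_j^k|$, and hence every $|G^k|$.

The analysis in [8] also takes the centers to be feasible. If $x^1\notin D$, the proofs below apply from the first serious step on.

## 4 Convergence properties

We take $\mathtt{tol}=0$ and suppose that the algorithm does not stop.

### 4.1 General asymptotic relations

**Lemma 2** *Let $K$ be an infinite set of iterations, and let all limits be taken along $K$. If $E^k\to0$, then*

*(i) $R^k:=\sum_j\alpha_j^k|x^j-\hat x^k|\to0$.*

*If also $\hat x^k\to\bar x$, $G^k\to\bar G$ and $\{\eta^k\}_{k\in K}$ is bounded, then*

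*(ii) $\bar G\in\partial f(\bar x)+B_{\bar\theta}(0)$.*

*If also $G^k+\nu^k\to0$ and*

$$\langle\nu^k,d^k\rangle\to0,\tag{16}$$

*then*

*(iii) $0\in\partial f(\bar x)+N_D(\bar x)+B_{\bar\theta}(0)$;*

*(iv) for each $\varepsilon>0$ there is $\rho>0$ such that*
$$f(y)\ge f(\bar x)-(\bar\theta+\varepsilon)|y-\bar x|\quad\text{for all }y\in D\cap B_\rho(\bar x).$$

*Condition (16) follows from the other hypotheses when $\{t^k\}_{k\in K}$ is bounded.*

*Proof* By the Cauchy–Schwarz inequality and (8),
$$(R^k)^2\le\sum_j\alpha_j^k|x^j-\hat x^k|^2\le2E^k/\gamma,$$
which proves (i).

Let $h$ be the distance function to the closed convex set $\partial f(\bar x)+B_{\bar\theta}(0)$. It is convex and 1-Lipschitz. Fix $\varepsilon>0$ and take $\rho$ from (2), so that $h(g^j)\le\varepsilon$ whenever $|x^j-\bar x|\le\rho$. With $C:=\sup_jh(g^j)/\rho<\infty$, it follows that
$$h(g^j)\le\varepsilon+C|x^j-\bar x|\quad\text{for every }j.$$
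Averaging with the weights $\alpha_j^k$ and using (6), we get

$$h(G^k)\le\sum_j\alpha_j^k\left(h(g^j)+\eta^k|x^j-\hat x^k|\right)\le\varepsilon+C|\hat x^k-\bar x|+(C+\eta^k)R^k.\tag{17}$$

In the limit, $h(\bar G)\le\varepsilon$. As $\varepsilon$ is arbitrary, (ii) holds.

Next, $\nu^k\to-\bar G$. If the stepsizes are bounded, then $d^k\to0$ by (10), which gives (16). For $y\in D$, the inclusion in (10) reads $\langle\nu^k,y-\hat x^k\rangle\le\langle\nu^k,d^k\rangle$. Under (16), its limit is

$$\langle\bar G,y-\bar x\rangle\ge0\quad\text{for all }y\in D.\tag{18}$$

Thus $-\bar G\in N_D(\bar x)$, and (iii) follows from (ii).

Finally, take $p\in\partial f(\bar x)$ with $|p-\bar G|\le\bar\theta$. By (18), $\langle p,y-\bar x\rangle\ge-\bar\theta|y-\bar x|$ for $y\in D$. Inserting this in (3) gives (iv). □

### 4.2 Serious and null steps

**Theorem 3** (Infinitely many serious steps) *Suppose that the set $S$ of serious iterations is infinite. Then $\delta^k\to0$ and $E^k\to0$ along $S$. Suppose also that $\{\eta^k\}$ is bounded.*

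*(i) If $\sum_{k\in S}t^k=\infty$, there are $\bar x$, $\bar G$ and an infinite set $K\subset S$ along which $\hat x^k\to\bar x$, $G^k\to\bar G$ and $G^k+\nu^k\to0$.*

*(ii) If $\liminf_{k\in S}t^k>0$, such $\bar G$ and $K$ exist for every accumulation point $\bar x$ of the whole sequence $\{\hat x^k\}$.*

*In both cases items (i) and (ii) of Lemma 2 hold. Items (iii) and (iv) hold if (16) holds along $K$, and in particular if $\{t^k\}$ is bounded.*

*Proof* The values $\hat f^k$ decrease by at least $m\delta^k$ at serious steps, do not change at null steps, and never fall below $\min_Df-\bar\sigma$. Hence
$$\sum_{k\in S}\delta^k=\sum_{k\in S}\left(E^k+t^k|G^k+\nu^k|^2\right)<\infty.$$
This gives the first assertion. It also shows that $G^k+\nu^k\to0$ along a subsequence of $S$ in case (i), and along all of $S$ in case (ii).

Each center is kept until the next serious iteration, so $\{\hat x^k\}_{k\in S}$ has the same accumulation points as $\{\hat x^k\}$. Since $\hat x^k\in D$ and $|G^k|\le L$, we can extract the required $K$ and apply Lemma 2. □

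**Theorem 4** (Finitely many serious steps) *Suppose that from some iteration on all steps are null, with center $\hat x$ and with models satisfying (14). Let $\{\eta^k\}$ be bounded. Then $\delta^k\to0$, $E^k\to0$ and $x^k\to\hat x$.*

*If also $\liminf_kt^k>0$, then $G^k+\nu^k\to0$, the vectors $G^k$ converge to some $\bar G$ along an infinite set $K$, and all four conclusions of Lemma 2 hold with $\bar x=\hat x$.*

*Proof* Let $k$ be large, and write $\hat f:=\hat f^k$, $\ell:=\ell_{k+1}^{k+1}$ and $r^k:=|x^{k+2}-x^{k+1}|$. By (14),
$$\psi^{k+1}\ge q(x^{k+2})+\left[(\ell-A^k)(x^{k+2})\right]_+,\qquad q(y):=A^k(y)+\frac{|y-\hat x|^2}{2t^k},$$
where we used $t^{k+1}\le t^k$. We compare both terms with their values at $x^{k+1}$.

At that point the quadratic $q$ has value $\psi^k$ and gradient $-\nu^k$. Since $\nu^k\in N_D(x^{k+1})$, we get $q(x^{k+2})\ge\psi^k+(r^k)^2/(2t^k)$.

The function $\ell-A^k$ is $2L$-Lipschitz, and by (5), (15) and (13),
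$$\ell(x^{k+1})\ge f^{k+1}>\hat f-m\delta^k\ge A^k(x^{k+1})+(1-m)\delta^k.$$
Therefore

$$\psi^{k+1}-\psi^k\ \ge\ \frac{(r^k)^2}{2t^k}+\left[(1-m)\delta^k-2Lr^k\right]_+.\tag{19}$$

As $\psi^k\le M^k(\hat x)\le\hat f$, both terms on the right are summable. The stepsizes are eventually nonincreasing, so the first term gives $r^k\to0$, and the second then gives $\delta^k\to0$. By (12), $E^k\to0$ and $d^k\to0$, that is, $x^k\to\hat x$.

If $\liminf_kt^k>0$, then (12) also gives $G^k+\nu^k\to0$. Lemma 2 now applies along any convergent subsequence of the bounded sequence $\{G^k\}$. □

*Remark 1* (Varying convexification parameters) Keeping the active indices ensures (14) at a null step if $\eta^{k+1}=\eta^k$. In general, (5) shows that it ensures (14) on $D$ up to the error $\frac12|\eta^{k+1}-\eta^k|(\operatorname{diam}D)^2$. Subtracting a summable error from the right side of (19) does not affect the proof. So assumption (14) can be dropped from Theorem 4 when $\{\eta^k\}$ is bounded and eventually monotone.

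## 5 Putting the proof in perspective

### 5.1 Relation with earlier arguments

For Lemma 2(ii), the proof in [8] renumbers the bundle as a fixed finite set, splits the indices according to the behavior of their multipliers, and extracts further subsequences. This is why it assumes a uniform bound on the number of active indices. The classical way around such a bound, for exact data, is to reduce the bundle by Carathéodory's theorem and then extract convergent points, subgradients and multipliers [11,20]. Inequality (17) needs none of these steps. The estimate of $R^k$ is of the kind used for locality measures in [11,20]. The device of turning continuity into a global bound that can be averaged is borrowed from the proof of Korovkin's theorem [13].

For Lemma 2(iv), the proof in [8] invokes the characterizations of lower-$\mathcal C^1$ functions from [3,19]. It writes an approximate subgradient inequality at each nearby bundle point, aggregates these inequalities, and passes to the limit. Comparing noisy values in this way leaves an extra term $-2\bar\sigma$ in the result. We use only (3), at the single point $\bar x$, so the extra hypothesis and the extra term both disappear.

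The summation in Theorem 3 is the standard one, also used in [8]. The first term on the right of (19) is classical as well [2,11]. In [8] it is followed by a separate perturbed linear recursion for $\delta^k$ and a lemma on such recursions. Retaining the second term in (19) makes both unnecessary.

Using the aggregate and the new cut together is familiar from convex complexity analyses [5,6], where the two-cut subproblem is estimated to obtain a quadratic recursion for a proximal gap. Here that computation is not needed. A related short argument for the convex case is [14, Lemmas 2 and 3], which relies on exact function values.

### 5.2 Need for the two amendments

The first example shows that the limit of $\delta^k$ and the sum of the stepsizes in Theorem 3 cannot be taken over all iterations.

*Example 1* (Counting null steps) Let $f(x)=|x|$ and $D=[-4,4]$, with exact data, $x^1=2$, $\eta^k=\gamma=1$, and the smallest bundles allowed by Step 3. Take $t^{2l-1}=4$ and $t^{2l}=2^{-l}$. We claim that odd steps are null, even steps are serious, and $\hat x^{2l-1}=\hat x^{2l}=1+2^{1-l}$.

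Inductively, the piece of the center is $y\mapsto y$. For $k>1$ there is one other piece, coming from the previous center if $k$ is odd and from $\hat x^k-4$ if $k$ is even. By (5), it lies strictly below the first piece at $\hat x^k-t^k$. Hence $x^{k+1}=\hat x^k-t^k$, only the center is active, and $\delta^k=t^k$. Test (15) now gives the claim, and (14) holds at null steps by Remark 1.

Thus $\sum_kt^k=\infty$, yet $\delta^k=4$ for odd $k$, and the centers converge to the noncritical point $1$. □

The second amendment concerns the normal vectors. The proof of [8, Lemma 5] obtains $-\bar G\in N_D(\bar x)$ by taking $\nu^k$ to be normal to $D$ at $\hat x^k$, whereas it is normal at $x^{k+1}$. Under the other hypotheses of Lemma 2,
$$\langle\nu^k,d^k\rangle=\max_{y\in D}\langle\nu^k,y-\hat x^k\rangle\ \longrightarrow\ \max_{y\in D}\langle-\bar G,y-\bar x\rangle.$$
So that inclusion holds if and only if (16) does. With unbounded stepsizes it can fail, and stationarity can fail with it.

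*Example 2* (Unbounded stepsizes) Identify $\mathbb R^2$ with $\mathbb C$. Let $D$ be the unit disc and $f(z)=-\frac14\operatorname{Im}z^4$, so that $\nabla f(z)=-i\,\overline z^{\,3}$. Use exact data, $m=1/20$, $\gamma=1$ and $\eta^k=4$. The Hessian of $f$ has norm at most $3$ on $D$, so (7) holds. For a small $a>0$, put
$$a_k:=2^{-k}a,\qquad x^k:=i^ke^{-2ia_k},\qquad t^k:=\frac{\cos a_k}{\sin7a_k}.$$
We check that Algorithm 1, with $J^k=\{k-1,k\}$ for $k\ge2$, generates these points by serious steps.

Since $-\nabla f(x^k)=i^{k+1}e^{6ia_k}$ and $x^{k+1}=i^{k+1}e^{-ia_k}$,
$$x^k-t^k\nabla f(x^k)=\left(-ie^{-ia_k}+t^ke^{7ia_k}\right)x^{k+1}=\frac{\cos8a_k}{\sin7a_k}\,x^{k+1}.$$
For small $a$, the projection of this point onto $D$ is $x^{k+1}$. Hence $x^{k+1}$ solves (9) with $\ell_k^k$ in place of $M^k$. By (5), uniformly in $k$,
$$\ell_k^k(x^{k+1})=-1+O(a),\qquad\ell_{k-1}^k(x^{k+1})=-4+O(a).$$
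So $x^{k+1}$ solves (9) itself, only the index $k$ is active, and $E^k=0$. Moreover,
$$\delta^k=\frac{|d^k|^2}{t^k}=(14+O(a))\,a_k,\qquad f(x^k)-f(x^{k+1})=\frac{\sin8a_k-\sin4a_k}{4}=(1+O(a))\,a_k.$$
As $14m<1$, every step is serious when $a$ is small.

Since $t^k\to\infty$, all the hypotheses of both parts of [8, Thm. 6] hold. The accumulation points are $\pm1$ and $\pm i$. At each such point $z$, the gradient $-iz$ is a unit vector tangent to the circle, so none of them is critical. □

Condition (16) can also be secured without bounding the stepsizes. It suffices to replace $\delta^k$ in Algorithm 1 by the full model decrease $\hat f^k-M^k(x^{k+1})=\delta^k+\langle\nu^k,d^k\rangle$. The proofs of Theorems 3 and 4 then show that this larger quantity tends to zero along the same iterations, which implies (16).

## References

1. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
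2. Correa, R., Lemaréchal, C.: Convergence of some algorithms for convex minimization. Math. Program. **62**, 261–275 (1993)
3. Daniilidis, A., Georgiev, P.: Approximate convexity and submonotonicity. J. Math. Anal. Appl. **291**, 292–301 (2004)
4. de Oliveira, W., Sagastizábal, C., Lemaréchal, C.: Convex proximal bundle methods in depth: a unified analysis for inexact oracles. Math. Program. **148**, 241–277 (2014)
5. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. SIAM J. Optim. **33**, 424–454 (2023)
6. Du, Y., Ruszczyński, A.: Rate of convergence of the bundle method. J. Optim. Theory Appl. **173**, 908–922 (2017)
7. Hare, W., Sagastizábal, C.: A redistributed proximal bundle method for nonconvex optimization. SIAM J. Optim. **20**, 2442–2473 (2010)
8. Hare, W., Sagastizábal, C., Solodov, M.: A proximal bundle method for nonsmooth nonconvex functions with inexact information. Comput. Optim. Appl. **63**, 1–28 (2016)
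9. Hertlein, L., Ulbrich, M.: An inexact bundle algorithm for nonconvex nonsmooth minimization in Hilbert space. SIAM J. Control Optim. **57**, 3137–3165 (2019)
10. Huang, M., Niu, H.-M., Lin, S.-D., Yin, Z.-R., Yuan, J.-L.: A redistributed proximal bundle method for nonsmooth nonconvex functions with inexact information. J. Ind. Manag. Optim. **19**, 8691–8708 (2023)
11. Kiwiel, K.C.: Methods of Descent for Nondifferentiable Optimization. Springer, Berlin (1985)
12. Kiwiel, K.C.: A proximal bundle method with approximate subgradient linearizations. SIAM J. Optim. **16**, 1007–1023 (2006)
13. Korovkin, P.P.: Linear Operators and Approximation Theory. Hindustan Publishing, Delhi (1960)
14. Liao, F.-Y., Zheng, Y.: Revisiting proximal bundle methods: improved rates under Hölder smoothness. arXiv:2609.15806 (2026)
15. Lv, J., Pang, L.-P., Meng, F.-Y.: A proximal bundle method for constrained nonsmooth nonconvex optimization with inexact information. J. Global Optim. **70**, 517–549 (2018)
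16. Noll, D.: Bundle method for non-convex minimization with inexact subgradients and function values. In: Computational and Analytical Mathematics, pp. 555–592. Springer, New York (2013)
17. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
18. Solodov, M.V.: On approximations with finite precision in bundle methods for nonsmooth optimization. J. Optim. Theory Appl. **119**, 151–165 (2003)
19. Spingarn, J.E.: Submonotone subdifferentials of Lipschitz functions. Trans. Am. Math. Soc. **264**, 77–89 (1981)
20. Vlček, J., Lukšan, L.: Globally convergent variable metric method for nonconvex nondifferentiable unconstrained minimization. J. Optim. Theory Appl. **111**, 407–430 (2001)
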